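# A criterion for the power series representation of an infinitely divisible law at large $x$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-$x$ series of a strictly stable density is also the Taylor series at $t=0$ of the law $\mu_t$ with characteristic function $e^{-t\psi}$. We ask for which Lévy processes in $\mathbb R^d$ this Taylor series represents $\mu_t$ in the domain $|x|>r$. For every Lévy process, the length of the time interval on which it does so is expressed through the finite differences of $\psi$, up to factors depending only on $d$. Here convergence is in the norm of convolution operators on $L^2$, restricted to $|x|>r$. If the law has a moment of some positive order and $\Re\psi$ grows at least like a power, the same criterion governs uniform and $L^1$ convergence to the density. If moreover $\Re\psi\asymp|\psi|\asymp|\xi|^\alpha$ with $0<\alpha<1$, it becomes a necessary and sufficient bound on the derivatives of the Lévy density. For subordinators with this growth of $\psi$, and for locally uniform convergence, we answer the question of Barndorff-Nielsen and Hubalek of when the density is entire in $t$.

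## 1. Introduction

Densities of infinitely divisible laws are seldom known in closed form, and numerical Fourier inversion is unreliable in the tails. For strictly stable laws on the line, the tails can be calculated from the series of Pollard [1] and Bergström [2]. If the characteristic function is $e^{-t\psi}$ with $\psi(\xi)=|\xi|^\alpha\exp\{-i\frac\pi2\alpha\theta\operatorname{sign}\xi\}$, this series is
$$
g(x,t)\sim\frac1\pi\sum_{n\ge1}\frac{(-1)^{n+1}t^n}{n!}\,\Gamma(\alpha n+1)\sin\left(\tfrac\pi2\alpha n(1+\theta)\right)x^{-\alpha n-1},\qquad x>0 .
$$
Saenko [3] described its range of applicability by a threshold coordinate, beyond which his estimate of the $N$-th remainder is below a given accuracy. For $t=1$ and $N\to\infty$ this coordinate tends to $0$, $1$ or $\infty$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. Series for multivariate stable laws were obtained in [4, 5, 6].

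As a power series in $t$, the expansion makes sense for any Lévy process $X$ in $\mathbb R^d$. Let $\mu_t$ be the law of $X_t$, so that $\hat\mu_t(\xi)=\int e^{i\xi\cdot x}\mu_t(dx)=e^{-t\psi(\xi)}$ with
$$
\psi(\xi)=\tfrac12\xi\cdot Q\xi-ib\cdot\xi+\int\left(1-e^{i\xi\cdot x}+i\xi\cdot x\,\mathbf 1_{|x|<1}\right)\nu(dx).
$$
Let $q_n$ be the tempered distribution with $\hat q_n=(-\psi)^n$. It is the $n$-th derivative of $\mu_t$ at $t=0$. Hence the only power series that can represent $\mu_t$ is
$$
\mu_t=\sum_{n\ge0}\frac{t^n}{n!}\,q_n .\tag{1}
$$
Away from the origin, $q_0=0$ and $q_1=\nu$.

Small-time expansions of finite order are known under smoothness assumptions on $\nu$ [7, 8]. Barndorff-Nielsen and Hubalek [9, §3] asked when the full series converges and when the density is entire in $t$. They proved that it is entire for subordinators whose Lévy density is holomorphic in a sector, grows at most exponentially, and differs from a stable Lévy density by $O(|z|^\beta)$, $\beta>-1$, at the origin. They left Lévy processes in $\mathbb R^d$ for future work. Dong, Zeng and Zhang [10] proved analyticity at $t=0$, $x\ne0$, for $\psi=|\xi|^\alpha$ with $\alpha\le1$. These are sufficient conditions, and they concern laws close to stable ones. We know of no earlier necessary and sufficient condition for general Lévy processes.

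We give such a condition here. Put $\Delta_hf(\xi)=f(\xi+h)-f(\xi)$. For $\rho>0$, let $\kappa(\rho)\in[0,\infty]$ be the infimum of those $K>0$ for which there is an $A>0$ with
$$
|\Delta_h^k\psi(\xi)|\le k!\,K^k\,|\psi(\xi)|^{1-k}\qquad\text{whenever } k\ge1,\ |h|\le\rho,\ |\psi(\xi)|\ge A .\tag{2}
$$
The differences are explicit integrals of the Lévy measure:
$$
\Delta_h^k\psi(\xi)=\mathbf 1_{k=2}\,h\cdot Qh-\int(e^{ih\cdot x}-1)^ke^{i\xi\cdot x}\,\nu(dx),\qquad k\ge2.\tag{3}
$$

Theorem 1 states that (1) holds in $|x|>r$, in the norm (4) below, up to a time comparable with $1/\kappa(1/r)$ and no longer. Nothing is assumed about the process. Theorem 2 transfers this to uniform and $L^1$ convergence under a moment condition and a growth condition. Theorem 3 and Corollary 3 express the criterion through the Lévy density when $\psi$ grows like $|\xi|^\alpha$, $\alpha<1$. The classical facts that we use are collected in the Appendix as A1–A5.

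## 2. The representation of an infinitely divisible law by a power series

Let $D_r=\{|x|>r\}$. The law $\mu_t$ need not have a density, so we first work with the norm
$$
[q]_r=\inf\{\|\hat f\|_\infty:\ f\in\mathcal S'(\mathbb R^d),\ f=q\text{ in }D_r\}.\tag{4}
$$
Here $\|\hat f\|_\infty$ is the norm of convolution with $f$ on $L^2$. The distributions on $D_r$ with $[q]_r<\infty$ form a Banach space, a quotient of $L^\infty$. For a measure, $[q]_r$ is at most the total variation on $D_r$.

Let $T(r)$ be the supremum of those $T>0$ for which (1) holds in this space for every $t\in[0,T]$. If there is no such $T$, put $T(r)=0$.

Replacing $\psi(\xi)$ by $s\psi(a\xi)$ replaces $T(r)$ by $T(r/a)/s$ and $\kappa(\rho)$ by $s\kappa(a\rho)$. We call this rescaling. The letters $c,C$ denote positive constants depending at most on $d$. The letter $M$ denotes constants that may also depend on the process. We put
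$$
\psi^*(R)=\max_{|\xi|\le R}|\psi(\xi)|,\qquad \ell=\limsup_{R\to\infty}\frac{\psi^*(R)}{R}=\limsup_{|\xi|\to\infty}\frac{|\psi(\xi)|}{|\xi|}.
$$

Two elementary estimates will be needed. The identity
$$
\psi(\xi+\eta)=\psi(\xi)+\psi(\eta)+\xi\cdot Q\eta-\int(e^{i\xi\cdot x}-1)(e^{i\eta\cdot x}-1)\,\nu(dx)\tag{5}
$$
and the Cauchy–Schwarz inequality give
$$
|\psi(\xi+\eta)-\psi(\xi)|\le|\psi(\eta)|+2|\psi(\xi)\psi(\eta)|^{1/2}.\tag{6}
$$
By (3), $|\Delta_h^k\psi|\le2^{k-1}\Re\psi(h)$ for $k\ge2$. Since $k!\ge(k/e)^k$, it follows that
$$
|\Delta_h^k\psi(\xi)|\le k!\,(2e\lambda/k)^k\lambda^{1-k}\qquad\text{if } k\ge2,\ \lambda=|\psi(\xi)|\ge\psi^*(|h|),\ \lambda>0.\tag{7}
$$

The first two lemmas lead from condition (2) to the series.

**Lemma 1.** *Let $\kappa(1)<1$. There is an integer $A\ge1$ such that the following holds for all $\xi,\eta$ and $|h|\le1$, with $\lambda=|\psi(\xi)|$:*

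1. *$|\psi(\xi+\eta)|\le\lambda+|\eta|+5A$;*
2. *$|\Delta_h^k(\psi^n)(\xi)|\le(108k)^k(\lambda+k)^{n-k}$ for $k\ge\max(n,A)$;*
3. *$\kappa(m)\le44m$ for every integer $m\ge1$.*

*Proof.* Take an integer $A\ge\max(1,\psi^*(1))$ for which (2) holds with $K=\rho=1$. If $\lambda\ge A$, then $|\psi(\xi+h)|\le\lambda+1$. If $\lambda<A$, then $|\psi(\xi+h)|\le4A$ by (6). Dividing $\eta$ into $\lceil|\eta|\rceil$ equal steps gives item 1.

For $\lambda\ge A$ consider the Newton polynomial
$$
P(z)=\sum_{0\le j\le\lambda/4}\binom zj\Delta_h^j\psi(\xi).
$$
It equals $\psi(\xi+jh)$ at each integer $j\in[0,\lambda/4]$. For $|z|\le\lambda/4$ we have $|\binom zj|\le(\lambda/2)^j/j!$, so (2) gives $|P(z)|\le2\lambda$.

Let $k\ge\max(n,A)$. If $\lambda>8k$, then A1 applied to $P^n$ gives
$$
|\Delta_h^k(\psi^n)(\xi)|\le(2\lambda)^n(8k/\lambda)^k\le(18k)^k(\lambda+k)^{n-k}.
$$
If $\lambda\le8k$, item 1 bounds the same quantity by $2^k(\lambda+6k)^n\le12^k(\lambda+k)^n$, and $9k/(\lambda+k)\ge1$. This proves item 2.

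If $km\le\lambda/8$, then A1 applied to $P$ gives $|\Delta_{mh}^k\psi(\xi)|\le k!\,(16m)^k\lambda^{1-k}$. If $km>\lambda/8$ and $\lambda$ is large, (7) gives the same bound with $16em<44m$ in place of $16m$. This proves item 3. $\Box$

After rescaling, items 1 and 3 show that for every process
$$
\rho\ell\le\kappa(\rho),\qquad \kappa(\rho)\le\kappa(s\rho)\le88s\,\kappa(\rho)\quad(s\ge1).\tag{8}
$$

The next lemma is an inequality of Jackson–Stechkin type whose constants do not depend on the order of the difference. The device of averaging central differences and inverting by a Neumann series follows Foucart, Kryakin and Shadrin [11].

**Lemma 2.** *There is a number $r_d$, depending only on $d$, with the following property. If $k\ge2$ is even and $\hat q$ is continuous and of polynomial growth, then*
$$
[q]_{r_d}\le2\sup_{|h|\le1}\|\Delta_h^k\hat q\|_\infty,\qquad
\|q\|_{L^p(D_{r_d})}\le2\sup_{|h|\le1}\|(e^{ih\cdot x}-1)^kq\|_{L^p}\quad(p=1,\infty).
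$$

*Proof.* Fix a smooth even probability density $\phi$ and a smooth function $\chi$, both supported in the unit ball, with $\chi=1$ near $0$. Write $k=2m$. The binomial theorem gives
$$
V(x):=\int(2-2\cos h\cdot x)^m\phi(h)\,dh=\binom{2m}m\Big(1+\sum_{j=1}^mc_j\hat\phi(jx)\Big),\qquad|c_j|\le2.
$$

Let $\|F\|_{\mathcal A}$ be the total variation of the measure whose Fourier transform is $F$. This norm is submultiplicative and invariant under dilations. Since $\hat\phi$ is a Schwartz function, for $r\ge1$ we have
$$
\|(1-\chi(x/r))\hat\phi(jx)\|_{\mathcal A}=\|(1-\chi(x/(jr)))\hat\phi(x)\|_{\mathcal A}\le C(jr)^{-2}.
$$
So we can choose $r_d$, independent of $m$, such that $U=(1-\chi(x/r_d))\sum_jc_j\hat\phi(jx)$ satisfies $\|U\|_{\mathcal A}\le1/2$. The function $W=\binom{2m}m^{-1}(1+U)^{-1}$ is a constant plus a Schwartz function. It satisfies $\sup|W|\le\|W\|_{\mathcal A}\le2$, and $WV=1$ in $D_{r_d}$.

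Thus $q=WVq$ in $D_{r_d}$. The distribution $Vq$ is an average over $h$ of $(-1)^me^{-imh\cdot x}(e^{ih\cdot x}-1)^kq$, whose Fourier transform is $(-1)^m\Delta_h^k\hat q(\xi-mh)$. Both inequalities follow. $\Box$

The converse direction rests on the following lemma. It shows that a function is nearly holomorphic, with an absolute bound, as soon as its high powers are nearly holomorphic with exponentially large bounds.

**Lemma 3.** *There are absolute constants $\gamma\in(0,10^{-3})$, $C$ and $n_0$ with the following property. Let $n\ge n_0$, and let $v:[-1,1]\to\mathbb C$ satisfy $\Re v\ge0$, $|v(0)|=1$ and $|v-v(0)|\le\gamma/4$. Suppose that for each integer $m\in[n,2n]$ there is an entire function $E_m$ with*
$$
|E_m|\le3^me^{2n}\ \text{ for }|z|\le2,\qquad|E_m-(1-e^{-v})^m|\le\gamma^m\ \text{ on }[-1,1].
$$
*Then $|\Delta_{1/n}^kv(0)|\le k!\,(C/n)^k$ for $1\le k\le n$.*

*Proof.* Let $\omega$ be the constant of A3. Put $B=16(12e)^2$ and $\gamma=(2B^2)^{-1/\omega}$. The number $w_0=1-e^{-v(0)}$ satisfies $1/4<3-e\le|w_0|\le1$. Hence $f=(1-e^{-v})/w_0$ satisfies $|f-1|\le\gamma$.

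*From high powers to low powers.* For $1\le p\le n$ put
$$
\Pi_p(w)=w^n\sum_{j=0}^n\binom{p-n}j(w-1)^j=\sum_{m=n}^{2n}c_{p,m}w^m .
$$
The sum over $j$ is a Taylor polynomial of $w^{p-n}$, and $|\binom{p-n}j|\le2^{n+j}$. Therefore $\sum_m|c_{p,m}|\le16^n$, and $|\Pi_p(w)-w^p|\le(8\gamma)^n$ for $|w-1|\le\gamma$. The entire functions $F_p=\sum_mc_{p,m}w_0^{-m}E_m$ thus satisfy
$$
|F_p|\le B^n\ \text{ for }|z|\le2,\qquad|F_p-f^p|\le(64\gamma)^n+(8\gamma)^n\le(B\gamma)^n\ \text{ on }[-1,1].
$$

*An absolute bound for $F_1$.* Let $p<n$. The function $F_1F_p-F_{p+1}$ is bounded by $2B^{2n}$ for $|z|\le2$. On $[-1,1]$ it equals
$$
(F_1-f)F_p+f(F_p-f^p)+(f^{p+1}-F_{p+1}),
$$
which is bounded by $2B^{2n}\gamma^n$. By A3,
$$
|F_1F_p-F_{p+1}|\le2B^{2n}\gamma^{\omega n}\le1\qquad\text{for }|z|\le1 .
$$
Suppose that $|z|\le1$ and $y=|F_1(z)|\ge2$. Then $|F_{p+1}(z)|\ge y|F_p(z)|-1$, and induction gives $|F_n(z)|\ge(y-1)^n$. As $|F_n|\le B^n$, we conclude that $|F_1|\le B+1$ for $|z|\le1$.

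*Return to $v$.* The function $J=e^{v(0)}(1-w_0F_1)$ is bounded by $e(B+2)$ for $|z|\le1$. Since $B\gamma\le1/e$, it differs from $e^{v(0)-v}$ by at most $e^{1-n}$ on $[-1,1]$. By the Schwarz lemma, $|J-1|\le1/2$ in a disc $|z|\le c$ of absolute radius $c\le1$, provided $n$ is large. In this disc $Y=v(0)-\log J$ is holomorphic and $|Y|\le2$. On $[-c,c]$ we have $|Y-v|\le6e^{-n}$.

For $k\le cn/2$, A1 and the inequality $e^{-n}\le k!\,n^{-k}$ give
$$
|\Delta_{1/n}^kv(0)|\le2k!\,\Big(\frac2{cn}\Big)^k+6\cdot2^ke^{-n}\le k!\,(C/n)^k .
$$
For $cn/2<k\le n$ we use $|\Delta_{1/n}^kv(0)|\le2^k\le k!\,(4e/(cn))^k$. $\Box$

We apply Lemma 3 to the finite differences of $\mu_t$ in time,
$$
\sigma_{n,\tau}=\sum_{j=0}^n(-1)^j\binom nj\mu_{j\tau},\qquad\hat\sigma_{n,\tau}=(1-e^{-\tau\psi})^n .
$$

**Lemma 4.** *Suppose that $[\sigma_{n,\tau}]_1<\gamma^n$ for all large $n$ and all $0<\tau\le1/n$. Then $\kappa(1)$ is bounded by an absolute constant.*

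*Proof.* By (4) and A2, for these $n,\tau$ there are entire functions $E_{n,\tau}$ with
$$
|E_{n,\tau}-(1-e^{-\tau\psi})^n|\le\gamma^n\ \text{ on }\mathbb R^d,\qquad|E_{n,\tau}(\zeta)|\le3^ne^{|\Im\zeta|}\ \text{ on }\mathbb C^d.\tag{9}
$$

*Step 1: $\psi$ grows at most linearly.* Put $a=10^{-3}$. By A3 there is an absolute constant $L>2$ such that, in the disc $|z|<L/2$ slit along $[-a,a]$, the slit has harmonic measure at least $1/2$ at the point $1$. We claim that $\ell\le L$.

Suppose that $\ell>L$. Then there are arbitrarily large $R$ with
$$
\psi^*(R)\ge LR,\qquad\psi^*(aR)\le2a\,\psi^*(R).
$$
Indeed, if $\ell<\infty$, take a sequence along which $\psi^*(R)/R\to\ell$. If $\ell=\infty$, take points $R$ at which $\psi^*(s)/s$ attains its maximum over $1\le s\le R$.

For such an $R$ put $\tau=1/\psi^*(R)$ and $n=\lfloor LR\rfloor$, so that $n\tau\le1$. Choose $|\xi|\le R$ with $\tau|\psi(\xi)|=1$, and let $F(z)=E_{n,\tau}(z\xi)$. By (9),
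$$
|F|\le9^n\ \text{ for }|z|\le L/2,\qquad|F|\le(3a)^n\ \text{ on }[-a,a],\qquad|F(1)|\ge4^{-n}-\gamma^n\ge5^{-n}.
$$
Now A3 gives $5^{-n}\le(27a)^{n/2}$, which is false. This proves the claim.

*Step 2: the differences of $\psi$.* Fix an absolute $\varepsilon\in(0,1/2)$ with $2L\varepsilon+2\sqrt{2L\varepsilon}\le\gamma/4$. Let $\lambda=|\psi(\xi)|$ be large and $|h|\le1$. Put
$$
\tau=1/\lambda,\qquad n=\lfloor\varepsilon\lambda\rfloor,\qquad v(z)=\tau\psi(\xi+znh).
$$
Step 1 gives $\tau\psi^*(n)\le2L\varepsilon$, so $|v-v(0)|\le\gamma/4$ on $[-1,1]$ by (6). Since $2n\tau\le1$, Lemma 3 applies with $E_m(z)=E_{m,\tau}(\xi+znh)$. It gives
$$
|\Delta_h^k\psi(\xi)|\le\lambda\,k!\,(C/n)^k\le k!\,(2C/\varepsilon)^k\lambda^{1-k},\qquad k\le n .
$$
For $k>n$, (7) gives the same bound with $2e/\varepsilon$ in place of $2C/\varepsilon$. $\Box$

**Theorem 1.** *For every Lévy process in $\mathbb R^d$ and every $r>0$,*
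$$
\frac{c}{\kappa(1/r)}\le T(r)\le\frac{C}{\kappa(1/r)} .\tag{10}
$$
*Here $c>0$ depends only on $d$, the constant $C$ is absolute, $1/0=\infty$ and $1/\infty=0$.*

*Proof. Upper bound.* By rescaling, it suffices to show that $T(1)>1$ implies $\kappa(1)\le C$. If $T(1)>1$, then $[q_n]_1\le Mn!$. So the sum of (1) is holomorphic and bounded for $|t|\le1/2$, and it equals $\mu_t$ for $0\le t\le 1/2$. By A1,
$$
[\sigma_{n,\tau}]_1\le M(4n\tau)^n\qquad\text{for }n\tau\le1/4 .\tag{11}
$$
This is less than $\gamma^n$ when $n\tau\le\gamma/8$ and $n$ is large. Lemma 4, applied to the exponent $\gamma\psi/8$, gives the claim.

*Lower bound.* By rescaling and (8), it suffices to show that $\kappa(1)<1$ implies $T(r_d+1)\ge c$. Apply Lemma 2 and item 2 of Lemma 1 with $k=2\max(n,A)$. For $n\ge1$ we obtain distributions $f_n$ with
$$
f_n=q_n\ \text{ in }D_{r_d},\qquad\|\hat f_n\|_\infty\le M(C_0n)^n,
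$$
where $C_0\ge1$ is absolute. Put $f_0=0$. The series $\sum t^n\hat f_n/n!$ converges uniformly for $0\le t\le1/(4eC_0)$. It remains to identify its sum.

The function $G_n=\hat q_n-\hat f_n$ is the Fourier transform of a distribution supported in $|x|\le r_d$, and $G_0=1$. For $n\ge1$, item 1 of Lemma 1 gives $|G_n(\xi)|\le M(|\xi|+C_0n)^n$ on $\mathbb R^d$. For a real unit vector $e_0$ consider
$$
z\mapsto G_n(\xi+ze_0)\,e^{ir_dz}\,\big(z+i|\xi|+iC_0n\big)^{-n}.
$$
By A2 this function has polynomial growth in the upper half-plane, and on the real axis it is bounded by $2^{n/2}M$. The Phragmén–Lindelöf principle extends this bound to the half-plane. Taking $z$ purely imaginary, we get for all $\zeta\in\mathbb C^d$
$$
\frac{|G_n(\zeta)|}{n!}\le\frac{M(2|\zeta|+2C_0n)^n}{n!}\,e^{r_d|\zeta|}\le M(2eC_0)^ne^{(r_d+1)|\zeta|}.
$$
The second inequality uses $y^n/n!\le(2C_0)^ne^{y/(2C_0)}$.

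Hence for $0\le t\le1/(4eC_0)$ the function $\sum t^nG_n/n!$ is entire and is $O(e^{(r_d+1)|\zeta|})$. On $\mathbb R^d$ it equals $e^{-t\psi}-\sum t^n\hat f_n/n!$, which is bounded. By A2, the distribution $\mu_t-\sum t^nf_n/n!$ is supported in $|x|\le r_d+1$. So (1) holds in $D_{r_d+1}$. $\Box$

The three cases known for stable laws turn out to be the only possible ones.

**Corollary 1.** *For every Lévy process and all $0<r\le R$,*
$$
T(r)\le T(R)\le C\,\frac Rr\,T(r),\qquad T(r)\le\frac{Cr}\ell .
$$
*Exactly one of the following holds:*

1. *$\kappa(1)=0$, and $T(r)=\infty$ for all $r$;*
2. *$0<\kappa(1)<\infty$, and $0<T(r)<\infty$ for all $r$;*
3. *$\kappa(1)=\infty$, and $T(r)=0$ for all $r$.*

*Case 1 requires $\psi(\xi)=o(|\xi|)$ at infinity, and case 2 requires $\psi(\xi)=O(|\xi|)$.*

*Proof.* The function $T$ is nondecreasing by definition. The other statements follow from (8) and (10). $\Box$

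In two large classes the growth of $\psi$ is the only obstruction. The second class contains the one-dimensional stable, variance gamma and normal inverse Gaussian laws.

**Corollary 2.** *Let $X$ be a subordinate Brownian motion in $\mathbb R^d$, or a process on the line whose Lévy density $u$ is such that $u(x)$ and $u(-x)$ are completely monotone for $x>0$. Then $cr/\ell\le T(r)\le Cr/\ell$.*

*Proof.* We first show that for $\xi\ne0$ and a unit vector $e_0$, the function $\psi(\xi+ze_0)$ is holomorphic and bounded by $4|\psi(\xi)|$ in the disc $|z|\le|\xi|/3$.

In the first case $\psi(\xi)=\Phi(|\xi|^2)$, where $\Phi$ is the Laplace exponent of a subordinator. The number $w=|\xi|^2+2z\,\xi\cdot e_0+z^2$ satisfies $\Re w>0$ and $|w|\le2|\xi|^2$. The bound follows from
$$
|1-e^{-sw}|\le2\min(1,s|\xi|^2)\le4(1-e^{-s|\xi|^2}),\qquad s>0.
$$
In the second case $\psi(\zeta)/\zeta$ extends holomorphically to $\Re\zeta>0$ with nonnegative real part [13]. For $\xi>0$, Carathéodory's inequality bounds it by $2|\psi(\xi)|/\xi$ in our disc. Negative $\xi$ are covered by $\psi(-\xi)=\overline{\psi(\xi)}$.

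Now use A1 when $k\rho\le|\xi|/6$, and (7) otherwise. This gives $\kappa(\rho)\le\max(24,12e)\,\rho\ell$. It remains to apply (8) and (10). $\Box$

For the strictly stable laws of the Introduction, $\ell$ equals $0$, $1$ or $\infty$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. This agrees with the three limits of the threshold coordinate in [3].

## 3. The probability density at large $x$

To calculate a density one needs a stronger norm than (4). Assume that for some $\delta\in(0,1]$
$$
\int_{|x|>1}|x|^\delta\nu(dx)<\infty,\qquad\liminf_{|\xi|\to\infty}\frac{\Re\psi(\xi)}{|\xi|^\delta}>0.\tag{12}
$$
Then $\mu_t$ has a smooth density $g(x,t)$ for $t>0$. For $p=1$ and $p=\infty$, define $T_p(r)$ in the same way as $T(r)$, with the norm of $L^p(D_r)$ in place of (4).

**Theorem 2.** *Under (12), both $T_1(r)$ and $T_\infty(r)$ satisfy (10), with constants depending only on $d$ and $\delta$.*

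*Proof.* In this proof $c$ and $C$ may depend on $\delta$.

*Upper bound.* Clearly $T_1\le T$. Suppose that $T_\infty(1)>1$. Then (11) holds for the norm of $L^\infty(D_1)$. By A5, for $n\tau\le1/4$ and $R\ge1$,
$$
[\sigma_{n,\tau}]_1\le|\sigma_{n,\tau}|(D_1)\le MR^d(4n\tau)^n+M2^nR^{-\delta}.
$$
Take $R=(4/\gamma)^{n/\delta}$. The right side is at most $2M(\gamma/2)^n$ when $n\tau\le(\gamma/8)(\gamma/4)^{d/\delta}$. Lemma 4 and rescaling give $\kappa(1)\le C$.

*Lower bound.* Let $\kappa(1)<1$. The proof of Theorem 1 has identified the sum of the series, so it suffices to show that $\|q_n\|_{L^p(D_{r_d})}\le MC^nn!$.

Write $\check F$ for the inverse Fourier transform of $F$, and put $\|F\|_*=\int(1+|x|)^\delta|\check F(x)|\,dx$. This norm is submultiplicative and invariant under translations of $F$. Take $\chi,\chi_1\in C_c^\infty$ with $\sum_{m\in\mathbb Z^d}\chi(\xi-m)=1$ and $\chi_1=1$ on the support of $\chi$. With norms taken in the variable $\eta$,
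$$
\|\chi_1(\eta)(e^{i\eta\cdot x}-1)\|_*\le C\min(|x|,|x|^\delta),\qquad
\|\chi_1(\eta)(e^{i\eta\cdot x}-1-i\eta\cdot x)\|_*\le C|x|^2 .
$$
Hence $\|\chi_1\psi\|_*<\infty$. Item 1 of Lemma 1 forces $Q=0$. So (5), with the Cauchy–Schwarz inequality on $|x|\le1$, gives
$$
\|\chi_1\psi(\xi+\cdot)\|_*\le C|\psi(\xi)|+M\big(1+|\psi(\xi)|^{1/2}\big)\le C|\psi(\xi)|+M.\tag{13}
$$

Let $|h|\le1$, and let $g_m$ be the inverse Fourier transform of $\chi(\xi-m)\Delta_h^k(\psi^n)(\xi)$. Put $s_m=k/(|\psi(m)|+k)$. By Lemma 1 and (13), there is a $k_0$, depending on the process, such that for $k\ge\max(n,k_0)$
$$
\|g_m\|_\infty\le C^kk^ns_m^{k-n},\qquad\int(1+|x|)^\delta|g_m|\,dx\le C^kk^ns_m^{-n}.
$$
Split the integral of $|g_m|$ at $|x|=s_m^{-k/(d+\delta)}$. With $\vartheta=\delta/(d+\delta)$ this gives
$$
\|g_m\|_1+\|g_m\|_\infty\le C^kk^ns_m^{\vartheta k-n}.
$$
Let $k$ be the least even integer with $k\ge k_0$ and $\vartheta k-n\ge(d+1)/\delta$. Then $k\le Cn+M$. By (12), $\sum_ms_m^{(d+1)/\delta}\le Mk^{(d+1)/\delta}$. Summation over $m$ gives $\|(e^{ih\cdot x}-1)^kq_n\|_{L^p}\le MC^nn!$, and Lemma 2 completes the proof. $\Box$

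In particular, if $t<t_1<c/\kappa(1/r)$, the first $N$ terms of (1) give $g(x,t)$ with error $O((t/t_1)^N)$, uniformly for $|x|>r$. So $r$ serves as a threshold coordinate for the accuracy $\varepsilon$ with $N=O(\log(1/\varepsilon))$ terms.

We now express the criterion through the Lévy density. Assume that for some $0<\alpha<1$ and all large $|\xi|$
$$
c_1|\xi|^\alpha\le\Re\psi(\xi)\le|\psi(\xi)|\le c_2|\xi|^\alpha,\qquad c_1,c_2>0.\tag{14}
$$
By A5, $\nu(D_y)=O(y^{-\alpha})$ as $y\to0$. As $\psi(\xi)=o(|\xi|)$, there is neither a Gaussian part nor a drift, and $\psi(\xi)=\int(1-e^{i\xi\cdot x})\nu(dx)$. Thus (3) holds for $k=1$ as well. Below, $\partial^j$ stands for any partial derivative of order $j$.

**Theorem 3.** *Assume (12) and (14). Then $T_\infty(r)>0$ if and only if $\nu$ has a smooth density $u$ on $\mathbb R^d\setminus\{0\}$ and there are constants $a,H,M>0$ such that*
$$
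|\partial^ju(x)|\le MH^j(j!)^{1/\alpha}\,y^{-a-j/\alpha},\qquad y=\min(|x|,1),\quad x\ne0,\quad j\ge0.\tag{15}
$$
*Further, $T_\infty(r)=\infty$ if and only if, for some $a$, (15) holds for every $H>0$ with $M=M(H)$. In both statements one can take $a=2+d/\alpha$.*

*Proof.* In this proof $c,C$ may depend on the process and on $a$, but not on $H$ or $K$. The constants $M$ may depend on $H$ and $K$ too. Fix $s\in(1,1/\alpha)$. By Theorem 2 and (8), it suffices to prove the following two implications.

*If $\kappa(1)<K$, then (15) holds with $a=2+d/\alpha$ and $H=CK^{1/\alpha}$.*

By (2) and (14), for large $|\xi|$ and $|h|\le1$,
$$
|\Delta_h^k\psi(\xi')|\le C|\xi|^\alpha\big(CKk|\xi|^{-\alpha}\big)^k\qquad\text{if }|\xi'-\xi|\le|\xi|/2.\tag{16}
$$
Let $x_0\ne0$, $y=\min(|x_0|,1)$ and $h=yx_0/|x_0|^2$. Then $|h|\le1$, and $|e^{ih\cdot(x_0+yz)}-1|\ge cy$ for complex $|z|\le1/2$. Let $\chi$ be a cut-off of Gevrey order $s$, supported in $|z|\le1/4$ and equal to $1$ near $0$. Put
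$$
\varphi_k(z)=\chi(z)\big(e^{ih\cdot(x_0+yz)}-1\big)^{-k},\qquad I(\xi)=\int\chi\Big(\frac{x-x_0}y\Big)e^{i\xi\cdot x}\,\nu(dx).
$$
Cauchy's estimates and A4 give $|\hat\varphi_k(\eta)|\le(C/y)^ke^{-c|\eta|^{1/s}}$. By (3) and Fourier inversion for $\varphi_k$,
$$
|I(\xi)|\le\int|\hat\varphi_k(\eta)|\,|\Delta_h^k\psi(\xi-\eta/y)|\,d\eta .
$$
Let $k\ge2$. Use (16) for $|\eta|\le y|\xi|/2$, and $|\Delta_h^k\psi|\le C2^k$ for the remaining $\eta$. With $w=y|\xi|^\alpha$ and some $C_1\ge1$ we obtain
$$
|I(\xi)|\le\frac{Cw}y\Big(\frac{C_1Kk}w\Big)^k+\Big(\frac Cy\Big)^k\exp\big\{-c\,w^{1/(s\alpha)}y^{-(1-\alpha)/(s\alpha)}\big\}.
$$

Choose $k=\lfloor w/(eC_1K)\rfloor$. The first term is at most $Cy^{-1}we^{-k}$. Since $s\alpha<1$ and $\log(1/y)\le Cy^{-(1-\alpha)/(s\alpha)}$, the second is at most $e^{-k}$ once $w\ge w_0$, where $w_0$ does not depend on $x_0$. A large $w_0$ also ensures that $k\ge2$ and that $|\xi|$ is large. For $w<w_0$ we use $|I|\le C\nu(D_{y/2})\le Cy^{-2}$. Altogether,
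$$
|I(\xi)|\le My^{-2}\exp\{-cy|\xi|^\alpha/K\},\qquad\xi\in\mathbb R^d.\tag{17}
$$
So $\nu$ has a smooth density near $x_0$, and
$$
|\partial^ju(x_0)|\le\int|\xi|^j|I(\xi)|\,d\xi\le My^{-2}\,\Gamma\Big(\frac{j+d}\alpha\Big)\Big(\frac K{cy}\Big)^{(j+d)/\alpha}.
$$
By Stirling's formula this is (15).

*If (15) holds, then $\kappa(1)\le CH^\alpha$.*

Insert the partition of unity of A4 into (3). This writes $\Delta_h^k\psi(\xi)$, for $|h|\le1$, as a sum of terms $I_l$. With $y=y_l$, the term $I_l$ equals, up to a factor of modulus $y^d$, the Fourier transform at $y\xi$ of
$$
\chi_l(z)\,\big(e^{ih\cdot(x_l+yz)}-1\big)^k\,u(x_l+yz).
$$
The middle factor is holomorphic and bounded by $(Cy)^k$ for complex $|z|\le1$. We have $s<1/\alpha$ and $y^{1-1/\alpha}\ge1$. So (15) and the Leibniz rule bound the derivatives of order $j$ of the product by
$$
M(Cy)^ky^{-a}\big(CHy^{1-1/\alpha}\big)^j(j!)^{1/\alpha}.
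$$
Let $\lambda=|\psi(\xi)|$ be large. Then A4 and the bound on $\nu(D_{y/2})$ give, respectively,
$$
|I_l|\le M(Cy)^ky^{-a}e^{-cy\lambda/H^\alpha},\qquad|I_l|\le M(Cy)^ky^{-\alpha}.
$$

For $|x_l|<1$ we take a weighted geometric mean of these two bounds, with weights depending only on $a$ and $\alpha$. This gives
$$
|I_l|\le MC^ky^{k-(1+\alpha)/2}e^{-2\varrho y\lambda},\qquad\varrho=cH^{-\alpha}.\tag{18}
$$
By (12), the terms with $|x_l|\ge1$ contribute at most $MC^k(R^de^{-c\lambda/H^\alpha}+R^{-\delta})$ in total, for any $R\ge1$. Take $R^{d+\delta}=e^{c\lambda/H^\alpha}$. After decreasing the constant in $\varrho$, we may treat their sum as a single term satisfying (18) with $y=1$.

Since $(y\lambda)^{k-1}e^{-\varrho y\lambda}\le k!\,\varrho^{1-k}$, summation gives
$$
\lambda^{k-1}|\Delta_h^k\psi(\xi)|\le k!\,(C/\varrho)^k\cdot M\sum y^{(1-\alpha)/2}e^{-\varrho y\lambda}.
$$
The last sum has a bounded number of terms in each dyadic range of $y\le1$, so it tends to $0$ as $\lambda\to\infty$. Hence $\kappa(1)\le C/\varrho$. $\Box$

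For subordinators, which are the setting of [9], the criterion is local in $x$ and needs no moment assumption.

**Corollary 3.** *Let $X$ be a subordinator satisfying (14). The following are equivalent.*

1. *For every $t>0$ the series (1) converges to $g(x,t)$, locally uniformly in $x>0$.*
2. *The measure $\nu$ has a smooth density on $(0,\infty)$, and for all $R,H>0$ there is an $M$ such that (15) holds on $(0,R)$ with $a=2+1/\alpha$.*

*Proof.* Assume 2. Let $0\le\chi\le1$ be a cut-off of Gevrey order $s<1/\alpha$ that equals $1$ on $[0,R]$. By Theorem 3, the subordinator with Lévy density $\chi u$ has $T_\infty\equiv\infty$. On $(0,R)$ its density differs from $g(x,t)$ only by the entire factor $\exp\{t\int(1-\chi)u\,dx\}$. This gives 1.

Assume 1. Fix $K>0$, $R\ge1$ and $\varepsilon\in(0,1)$. For large $|\xi|$, for $|\xi'-\xi|\le|\xi|/2$ and $|h|\le1$, put
$$
n=\lfloor|\xi|^\alpha/K\rfloor,\qquad\tilde\psi=\psi(\cdot+i\varepsilon n),\qquad\tau=1/|\tilde\psi(\xi')|,\qquad v(z)=\tau\tilde\psi(\xi'+znh).
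$$
For $\Im\zeta\ge0$ we have
$$
|\psi(\xi'+\zeta)-\psi(\xi')|\le\int\min(2,|\zeta|x)\,\nu(dx)\le C(1+|\zeta|^\alpha).
$$
Hence $\tau\asymp|\xi|^{-\alpha}$, and $|v-v(0)|\le\gamma/4$ on $[-1,1]$ for large $|\xi|$.

Let $n\le m\le2n$ and $R'=2\varepsilon^{-1}\log(4/\gamma)$. The measure $e^{-\varepsilon nx}|\sigma_{m,\tau}|(dx)$ gives mass at most $2^me^{-\varepsilon nR'}\le(\gamma/2)^m$ to $(R',\infty)$. The sum of (1) is entire with values in $L^\infty(1,R')$, and $m\tau\le C/K$. So A1, applied in a sufficiently large disc, bounds the mass of $(1,R']$ by $M(\gamma/2)^m$. Thus for large $|\xi|$ Lemma 3 applies with
$$
E_m(z)=\int_{[0,1]}e^{i(\xi'+znh)x-\varepsilon nx}\,\sigma_{m,\tau}(dx).
$$
It gives (16) for $\tilde\psi$ and $k\le n$, with $C$ independent of $K$ and $\varepsilon$.

The differences of $\tilde\psi$ are given by (3) with $e^{-\varepsilon nx}\nu(dx)$ in place of $\nu(dx)$. The order $k$ chosen in the derivation of (17) is at most $n$. That derivation therefore applies once $\varphi_k(z)$ is multiplied by $e^{\varepsilon n(x_0+yz)}$. For $0<x_0<R$ and $|z|\le1/2$, this holomorphic factor is bounded by $\exp\{2\varepsilon Ry|\xi|^\alpha/K\}$. We obtain (17) with $c-2\varepsilon R$ in place of $c$.

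Choose $\varepsilon\le c/(4R)$. Then (15) holds on $(0,R)$ with $H=CK^{1/\alpha}$, and $K$ is arbitrary. $\Box$

By Cauchy's estimates, the hypotheses of [9, Theorem 8] imply condition 2. The next example shows that real analyticity of the Lévy density is not enough.

**Remark 1.** *Consider the subordinator without drift whose Lévy density is*
$$
u(x)=x^{-1-\alpha}\big(c_0+\sin^2(x^{-\beta})\big),\qquad0<\alpha<1,\quad\beta>0,\quad c_0\ge0.
$$
*Then $T_\infty\equiv\infty$ if $\alpha(1+\beta)\le1$, and $T_\infty\equiv0$ if $\alpha(1+\beta)>1$.*

*Proof.* The mean of $\sin^2(x^{-\beta})$ over $[1/|\xi|,2/|\xi|]$ tends to $1/2$, so (12) and (14) hold. The function $u$ is holomorphic and $O(y^{-1-\alpha})$ in the disc of radius $cy^{1+\beta}$ about $x$. Hence $|u^{(j)}(x)|\le C^{j+1}j!\,y^{-1-\alpha-j(1+\beta)}$. If $1+\beta\le1/\alpha$, this gives (15) for every $H$.

On the other hand, for $j\ge1$,
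$$
\limsup_{x\to0}\,x^{1+\alpha+j(1+\beta)}|u^{(j)}(x)|=\tfrac12(2\beta)^j .
$$
If $1+\beta>1/\alpha$, then (15) fails for large $j$, whatever $a$ is. $\Box$

The density $x^{-3/2}\sin^2(x^{-3})$ is given in [9, Remark 5] as an example outside the hypotheses of that paper. It falls in the second case of Remark 1.

## 4. Discussion

The main difficulty is the upper bound in Theorem 1. Convergence of the series gives exponentially precise information only about high powers of $1-e^{-\tau\psi}$. One cannot simply extract a root, since the holomorphic approximations of these powers may have complex zeros. Lemma 3 avoids this by approximating all the lower powers at once and using the product relations between them.

Some ingredients have classical counterparts. Finite differences in time were used by Beurling [12] to detect analyticity of semigroups. The passage from bounds on the powers of an operator to Gevrey regularity, seen in Theorem 3, is analogous to the theorem of iterates of Kotake and Narasimhan [14] for elliptic differential operators. Remark 1 shows that the nonlocal problem has a further obstruction, because oscillations of $\nu$ arbitrarily near the origin can destroy the expansion at large $x$.

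The definition of $T(r)$ requires the sum of the series to be $\mu_t$. This matters: for Brownian motion every $q_n$ vanishes away from the origin, so the series converges there to the wrong limit. We have not tried to optimize the constants in (10). Our necessary conditions concern convergence in norm on a domain, and we make no claim about divergence at an individual point $x$.

## 5. Conclusion

For an arbitrary Lévy process, condition (2) decides whether the law is represented at large $x$ by its Taylor series in $t$, in the norm (4). It also gives the time of validity up to factors depending only on the dimension. The three regimes of the stable series persist in this generality, and the regime does not depend on $r$. Under (12) the same holds for uniform and $L^1$ convergence to the density. If (14) holds as well, the regime can be read from the derivatives of the Lévy density.

## Appendix. Classical facts used in the proofs

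**A1.** Let $F$ be holomorphic in $|z|\le R$, with values in a Banach space and norm at most $B$. If $s>0$ and $ks\le R/2$, then $\|\Delta_s^kF(0)\|\le B\,k!\,(2s/R)^k$. This is Cauchy's estimate inserted into $\Delta_s^kF(0)=\int_{[0,s]^k}F^{(k)}(z_1+\dots+z_k)\,dz$.

**A2** (the Paley–Wiener–Schwartz theorem [15, §7.3], with the Phragmén–Lindelöf principle). The Fourier transform $E$ of a distribution supported in $|x|\le r$ is entire, and $|E(\zeta)|e^{-r|\Im\zeta|}$ has polynomial growth. If $E$ is bounded on $\mathbb R^d$, then $|E(\zeta)|\le e^{r|\Im\zeta|}\sup_{\mathbb R^d}|E|$. Conversely, an entire function that is $O(e^{r|\zeta|})$ and is bounded on $\mathbb R^d$ is such a transform.

**A3** (the two-constants theorem [16, §4.3]). Let $F$ be holomorphic and bounded by $B$ in $|z|<R$, and let $|F|\le\varepsilon B$ on $[-a,a]$, where $a<R$ and $\varepsilon\le1$. Then $|F(z)|\le\varepsilon^{\omega(z)}B$, where $\omega(z)$ is the harmonic measure of the segment in the slit disc. For fixed $a$ and $z$, $\omega(z)\to1$ as $R\to\infty$. For $a=1$ and $R=2$, we denote by $\omega\in(0,1)$ the minimum of $\omega(z)$ over $|z|\le1$.

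**A4** ([15, §§1.3–1.4], [17, Chapter 1]). A function has Gevrey order $s$ if $|\partial^jf|\le MH^j(j!)^s$ for all $j$. If such an $f$ is supported in the unit ball, then $|\hat f(\eta)|\le CM\exp\{-c(|\eta|/H)^{1/s}\}$, with $c,C$ depending only on $d$ and $s$.

For $s>1$ there are cut-offs of order $s$. There is also a partition of unity $\sum_l\chi_l((x-x_l)/y_l)=1$ on $\mathbb R^d\setminus\{0\}$, where $y_l=\min(|x_l|,1)$. The functions $\chi_l\ge0$ are supported in $|z|\le1/4$ and have order $s$ with common constants. Each shell $y\le|x|\le2y$ with $y\le1$ contains a bounded number of the points $x_l$, and the shell $1\le|x|\le R$ contains $O(R^d)$ of them.

**A5.** The first condition in (12) implies $\sup_{t\le1}\mathbb E|X_t|^\delta<\infty$ [18, §25]. For every Lévy process, averaging $\Re\psi$ over the ball of radius $1/y$ gives $\nu(D_y)\le C\psi^*(1/y)$.
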